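# THE NULL SPACE OF THE ALIGNMENT MATRIX BY A DIMENSION COUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local manifold learning, global coordinates are read off from the null space of an alignment matrix assembled from overlapping patches. Zha and Zhang gave necessary conditions and sufficient conditions on the overlaps for this to succeed. We derive both from a single dimension count, applied to the range of the matrix. The range is generated by the affine dependencies within the patches, and the dependencies common to two patches are exactly those of their overlap. The proof neither matches local affine maps nor constructs extra null vectors. We also give a short proof that, for two patches in any dimension, the spectral gap is quadratic in the size of the overlap.

## 1. INTRODUCTION

Let $x_j=f(\tau_j)$, $j=1,\ldots,N$, be samples from a manifold with unknown parameters $T=[\tau_1,\ldots,\tau_N]\in\mathbb{R}^{d\times N}$. Local tangent space alignment [10] estimates the parameters on each of several patches up to an affine map, and combines the estimates into a positive semidefinite *alignment matrix* $\Phi$. With exact local coordinates, $T$ is recovered up to a single affine map when

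$$\mathcal N(\Phi)=\operatorname{span}([e,T^T]). \tag{1.1}$$

The main result of Zha and Zhang [8, Theorems 3.1–3.3], stated there without proof, relates (1.1) to the overlaps of the patches. Fuller treatments are those of Ye, Zha and Li [6] and Zha and Zhang [9]. The spectral gap is studied in [3, 9], and patches of different dimensions in [7]. Gortler, Gotsman, Liu and Thurston [2] treat (1.1) as affine rigidity and connect it with Whiteley's work on scene analysis [5]. The rows of their affinity matrices are the affine dependencies used below.

The shortest argument we know for these conditions works with null vectors, viewed as functions that are affine on each patch. It has two separate halves. For sufficiency, one chooses an affine function on each patch and shows, by uniqueness of interpolation, that the functions coincide (compare [2, Lemma 3.1]). For necessity, one builds a function that folds along a deficient overlap, and checks that it is well defined, lies in the null space, and is not affine.

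In this paper both halves are replaced by one use of

$$\dim(A+B)=\dim A+\dim B-\dim(A\cap B). \tag{1.2}$$

The resulting identity, Lemma 3.1, has no hypotheses. Read in one direction it gives necessity, and in the other it gives sufficiency. The count itself is standard linear algebra, and the rank expression in it is the one that defines modular pairs in a matroid [4]. Our contribution is the observation that all three theorems reduce to it. The proofs use no cited result. We did not have access to the full texts of [3, 6, 7, 9], so our claim of simplicity is made against the argument just described.

NOTATION. The vector of ones is $e$, and $\mathcal N(\cdot)$ is the null space. We put $[N]=\{1,\ldots,N\}$ and $E=[e,T^T]$. For $I\subseteq[N]$, the matrix $E(I,:)$ consists of the rows indexed by $I$, and $r(I)$ is its rank, with $r(\emptyset)=0$. Thus $r$ is monotone and at most $d+1$.

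## 2. AN ILLUSTRATIVE EXAMPLE

Take $d=1$ and $T=[1,2,3,4,5]$. An *affine dependency* is a vector $w$ with $\sum_j w_j=0$ and $\sum_j w_j\tau_j=0$. Here the dependencies have the basis

$$w^{(1)}=(1,-2,1,0,0)^T,\quad w^{(2)}=(0,1,-2,1,0)^T,\quad w^{(3)}=(0,0,1,-2,1)^T.$$

A vector is an affine function of the parameters exactly when it is orthogonal to all three. The alignment matrix enforces orthogonality only to dependencies supported within a patch.

The patches $\{1,2,3,4\}$ and $\{3,4,5\}$ supply all three basis vectors, so (1.1) holds. The patches $\{1,2,3\}$ and $\{3,4,5\}$ supply only $w^{(1)}$ and $w^{(3)}$. The overlap has lost one unit of rank, and the null space has gained one dimension. The next section carries out this count in general.

## 3. AFFINE DEPENDENCIES AND THE NULL SPACE

Let $I_1,\ldots,I_s$ be index sets with union $[N]$. The matrices $T_i=T(:,I_i)$ are called *sections*, and we identify each with its index set. Let $P_i$ be the orthogonal projection onto $\operatorname{span}([e,T_i^T])^\perp$. Let $\Phi_i$ be the $N\times N$ matrix with $P_i$ in the rows and columns $I_i$ and zeros elsewhere. The alignment matrix is $\Phi=\sum_i\Phi_i$. The overlap conditions of [8] read as follows.

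**Definition 3.1.** *Two index sets $I,J$ are* fully overlapped *if $r(I\cap J)=d+1$, that is, if their common points affinely span $\mathbb R^d$.*

**Definition 3.2.** *A collection of two or more sections is* connectedly overlapped *if it can be ordered so that each section after the first is fully overlapped with the union of its predecessors. A single section $I$ is connectedly overlapped if $r(I)=d+1$. A connectedly overlapped subcollection is* maximal *if adding any further section destroys the property.*

For $I\subseteq[N]$, the affine dependencies supported on $I$ form the space

$$D(I)=\{w\in\mathbb R^N:\ E^Tw=0,\ \ w_j=0\text{ for }j\notin I\},$$

which has dimension $|I|-r(I)$. By construction, $\Phi_i$ is the orthogonal projection onto $D(I_i)$. Since $y^T\Phi y=\sum_i\|\Phi_iy\|^2$, we have $\mathcal N(\Phi)=(\sum_iD(I_i))^\perp$. Also $\operatorname{span}(E)=D([N])^\perp$. Hence (1.1) is equivalent to

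$$D(I_1)+\cdots+D(I_s)=D([N]). \tag{3.1}$$

**Lemma 3.1.** *For all $I,J\subseteq[N]$, the subspace $D(I)+D(J)$ of $D(I\cup J)$ has codimension*

$$\delta(I,J)=r(I)+r(J)-r(I\cap J)-r(I\cup J).$$

*Proof.* A vector is supported on both $I$ and $J$ exactly when it is supported on $I\cap J$, so $D(I)\cap D(J)=D(I\cap J)$. By (1.2),

$$\dim\bigl(D(I)+D(J)\bigr)=|I\cup J|-r(I)-r(J)+r(I\cap J).$$

Subtract this from $\dim D(I\cup J)=|I\cup J|-r(I\cup J)$. ∎

The following three theorems are numbered as in [8], and each contains its counterpart there. We begin with two sections.

**Theorem 3.1.** *Let $s=2$ and $r(I_1)=d+1$. Then (1.1) holds if and only if $r(I_1\cap I_2)=r(I_2)$. In particular, if also $r(I_2)=d+1$, then (1.1) holds if and only if the sections are fully overlapped.*

*Proof.* By Lemma 3.1, (3.1) says that $\delta(I_1,I_2)=r(I_2)-r(I_1\cap I_2)$ is zero. ∎

Next comes the necessary condition for any number of sections.

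**Theorem 3.2.** *Let $r(I_i)=d+1$ for all $i$, and suppose that (1.1) holds. Then, however the sections are split into two nonempty subcollections, the two unions $I,J$ are fully overlapped.*

*In particular, either the whole collection is connectedly overlapped, or the union of each maximal connectedly overlapped subcollection is fully overlapped with the union of the remaining sections.*

*Proof.* Each $D(I_i)$ lies in $D(I)$ or in $D(J)$, so (3.1) gives $D(I)+D(J)=D([N])$. By Lemma 3.1, $0=\delta(I,J)=d+1-r(I\cap J)$. ∎

The same identity gives the sufficient conditions.

**Theorem 3.3.** *Equation (1.1) holds if*

*1) the collection of sections is connectedly overlapped, or*

*2) it splits into two connectedly overlapped subcollections whose unions are fully overlapped.*

*Proof.* If $I,J$ are fully overlapped, all four ranks in $\delta(I,J)$ equal $d+1$, so $D(I)+D(J)=D(I\cup J)$. Applied in the order of Definition 3.2, this rule collapses the sum of the $D(I_i)$ over a connectedly overlapped collection to $D$ of its union. This gives (3.1) in case 1), and one more application gives it in case 2). ∎

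This completes the proof of the main result of [8]. The maximality assumed there in case 2) is not needed.

The necessary condition and the sufficient conditions do not coincide. The next example shows that this is unavoidable for conditions expressed through ranks of sets of points. It uses the classical configuration of a quadrilateral set; see [1] for lifting problems of this kind.

EXAMPLE 1. Let $T=[1,2,3,4,5,t]$ with $t>5$, and take the sections $\{1,2,4\}$, $\{1,3,5\}$, $\{2,3,6\}$ and $\{4,5,6\}$. Their dependency spaces are the lines spanned by

$$\begin{aligned}
w^{(1)}&=(2,-3,0,1,0,0)^T, & w^{(2)}&=(1,0,-2,0,1,0)^T,\\
w^{(3)}&=(0,t-3,2-t,0,0,1)^T, & w^{(4)}&=(0,0,0,t-5,4-t,1)^T.
\end{aligned}$$

As $\dim D([6])=4$, equation (3.1) fails exactly when these vectors are linearly dependent. By the first and last coordinates, this happens exactly when

$$w^{(1)}-2w^{(2)}=(0,-3,4,1,-2,0)^T\quad\text{and}\quad w^{(3)}-w^{(4)}=(0,t-3,2-t,5-t,t-4,0)^T$$

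are proportional, that is, when $t=6$. Yet $r(I)=\min(|I|,2)$ for every $t>5$. So no condition involving only the sets $I_i$ and the function $r$ is both necessary and sufficient for (1.1).

## 4. THE CASE OF LOCAL COORDINATES

An algorithm has only local coordinates $\Theta_i$ for each section, together with the indices of the points. These suffice, because affine dependencies do not depend on the choice of affine coordinates. The following statement contains [8, Theorem 4.1].

**Theorem 4.1.** *Suppose $T_i=c_ie^T+G_i\Theta_i$ with each $G_i$ nonsingular. Then the alignment matrix built from the $\Theta_i$ equals $\Phi$. Its null space contains $\operatorname{span}(E)$, with equality if the sections are connectedly overlapped.*

*Proof.* If $e^Tz=0$, then $T_iz=G_i\Theta_iz$. So $T_i$ and $\Theta_i$ have the same affine dependencies and give the same $P_i$. The containment follows from $D(I_i)\subseteq D([N])$, and the equality from Theorem 3.3. ∎

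## 5. THE SPECTRAL GAP FOR TWO SECTIONS

Zha and Zhang also state a quadratic estimate for the smallest nonzero eigenvalue $\lambda$ of $\Phi$ when $s=2$ and $d=1$ [8, Theorem 5.2]. More general estimates appeared in [3, 9]. For completeness we give a direct proof for every $d$, without optimizing the constants. It is a quantitative form of the null vector argument recalled in Section 1, and Section 3 does not depend on it.

Let $I_1,I_2$ be fully overlapped, and let $N>d+1$, so that $\Phi\ne0$. Put $K=I_1\cap I_2$ and $V=T(:,K)$. Translation does not change $\Phi$, so we place the origin at the column mean $\bar v$ of $V$. Then $e$ is orthogonal to the columns of $V^T$, and

$$\eta:=\sigma_{d+1}(E(K,:))=\min\bigl\{\sqrt{|K|},\ \sigma_d(V-\bar ve^T)\bigr\},$$

where $\sigma_k$ denotes the $k$-th largest singular value. Put $\mu=\min_i\sigma_{d+1}(E(I_i,:))$ and $M=\|E\|_2$, so that $0<\eta\le\mu\le M$.

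**Theorem 5.1.** *Under these assumptions,*

$$\frac{\eta^2}{8M^2}\le\lambda\le\frac{16\eta^2}{\mu^2}.$$

*Proof.* Write $\|\cdot\|_I$ for the Euclidean norm of the entries in $I$. For $y\in\mathbb R^N$, let $\rho_i=\min_a\|y-Ea\|_{I_i}$ and $\rho=\min_a\|y-Ea\|$. Then $y^T\Phi y=\rho_1^2+\rho_2^2$. By Theorem 3.1, $\rho$ is the distance from $y$ to $\mathcal N(\Phi)$, so

$$\lambda=\min_{y:\ \rho>0}\ \frac{\rho_1^2+\rho_2^2}{\rho^2}.$$

For the lower bound, let $a_i$ attain $\rho_i$. Then $\eta\|a_1-a_2\|\le\|E(a_1-a_2)\|_K\le\rho_1+\rho_2$. Therefore

$$\rho\le\|y-Ea_1\|_{I_1}+\|y-Ea_1\|_{I_2}\le\rho_1+\rho_2+M\|a_1-a_2\|\le\frac{2M}{\eta}(\rho_1+\rho_2).$$

Square this and use $(\rho_1+\rho_2)^2\le2(\rho_1^2+\rho_2^2)$.

For the upper bound we may assume $\eta\le\mu/2$, since $\lambda\le2$. Choose a unit vector $a$ with $\|Ea\|_K=\eta$. Let $y$ equal $Ea$ on $I_1\setminus I_2$ and zero on $I_2$. Then $\rho_2=0$ and $\rho_1\le\|y-Ea\|_{I_1}=\eta$. For every $c\in\mathbb R^{d+1}$,

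$$2\|y-Ec\|\ge\|y-Ec\|_{I_1}+\|Ec\|_{I_2}\ge\mu\|a-c\|-\eta+\mu\|c\|\ge\mu-\eta\ge\mu/2.$$

Thus $\rho\ge\mu/4$, which gives the bound. ∎

For $d=1$ and $V=v^T$, we obtain $\lambda=O(\|v-\bar ve\|_2^2)$ as the overlap shrinks with $\mu$ bounded away from zero. Some such normalization is implicit in [8], because rescaling $T$ leaves $\Phi$ unchanged.

## 6. CONCLUDING REMARKS

The necessary conditions and the sufficient conditions of Zha and Zhang both follow from $D(I)\cap D(J)=D(I\cap J)$ by counting dimensions. Since Lemma 3.1 assumes nothing about ranks, the proof of Theorem 3.3 gives (1.1) whenever the sections can be merged, two at a time, with $\delta=0$ at each step. This includes sections of different affine dimensions. By Example 1, a criterion for (1.1) that is exact for every configuration must use more than the ranks of its subsets.
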